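\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{From Leakage to Distortion in One Inequality:\\ A Short Proof of the Bourne--Allison Reconstruction Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much information theory does it take to show that a training record cannot be reconstructed? Bourne and Allison bound the expected error of every informed attack from below, in terms of the information that training leaks about the record and the entropy of a dithered representation of it. Their proof passes through the chain rule, two data-processing steps and the Shannon lower bound on the distortion--rate function. We prove the same theorem, with the same constants, by applying Jensen's inequality once to an explicit likelihood ratio. The proof consists of two expectations and takes nothing from information theory except the definitions of the quantities in the statement. A second likelihood ratio gives their leakage bound for DP-SGD, with no appeal to earlier results on the subsampled Gaussian mechanism.
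\end{abstract}

\section{Introduction}

A trained model can disclose the records it was trained on, and differentially private stochastic gradient descent (DP-SGD) is the usual protection \citep{abadi}. To say how much protection it gives, \citet{ba} consider an adversary who knows all records but one, watches the whole training run, and estimates a representation $z=\Psi(x)\in\R^m$ of the missing record $x$. Their main result (their Theorem~3.6) is that every estimate $\hat z$ obeys
\[
  \E\|z-\hat z\|^2\;\ge\;\frac{m}{2\pi e}\,2^{2(h(\tilde z)-\gamma)/m}-ms^2 .
\]
Here $\gamma$ is the conditional mutual information between the record and the run, and $\tilde z$ is $z$ plus Gaussian dither of variance $s^2$ per coordinate.

The two terms in the exponent concern different variables. The leakage is about the discrete record $x$, while the entropy is about the continuous vector $\tilde z$. Existing arguments therefore have two stages: they first transfer the leakage to $\tilde z$, and then apply a converse for continuous sources.

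We show that the transfer is unnecessary. We keep the pair $(x,\tilde z)$ together and compare its true law with one that the adversary can simulate from its estimate. The dither density occurs in both laws and cancels. What remains is a ratio whose expected logarithm is exactly the difference between the two sides of the theorem, on the logarithmic scale.

\medskip
\noindent\textbf{This paper makes two contributions.}\newline
\noindent\textbf{A one-inequality proof of the reconstruction bound.} Theorem~\ref{thm:main} covers every training algorithm, admissible representation, dither scale and randomised attack. Its complete proof, in Appendix~\ref{app:main}, uses no lemma and introduces no entropy or mutual information besides $h(\tilde z)$ and $\gamma$.\newline
\noindent\textbf{A direct proof of the accountant.} The same method yields their other theorem, the bound on $\gamma$ for DP-SGD (Theorem~\ref{thm:acc}), once the target's clipped gradient is padded to unit length.

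\section{Related Work}

\noindent\textbf{Entropy bounds on reconstruction.}
For a source with a density, bounding squared error through entropy and mutual information is classical \citep{shannon,cover}; \citet[Thm.~3]{xu} give a conditional version for general norms. \citet{tan} use such a bound in federated learning, and \citet{cairney} combine it with concentrated differential privacy. Dithering a discrete variable so that differential entropy applies is also an old device \citep{massey}, used recently for absolute error by \citet[Lemma~6.3]{fitz}. All the results stated below are due to \citet{ba}. We contribute proofs of the two theorems.
\newline
\noindent\textbf{Change of measure.}
Applying Jensen's inequality to a likelihood ratio is the textbook proof that relative entropy is non-negative. The same step underlies the dual form of the rate--distortion function \citep{gallager,berger,csiszar}, from which \citet{kostina} derives the Shannon lower bound, and the variational bounds on mutual information in \citet{barber} and \citet{pw}. These are the closest antecedents of our proof, and the Gaussian centred at the estimate is taken from them. Applied to $\tilde z$, they bound the information about $\tilde z$, which must then be related to $\gamma$. We put the posterior of the discrete record into the ratio, so that $\gamma$ appears directly. Appendix~\ref{app:related} compares the routes.
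\newline
\noindent\textbf{The subsampled Gaussian mechanism.}
\citet{abadi} and \citet{mironov} reduce a DP-SGD step to one dimension. The latter use convexity, rotation and a data-processing step for gradients of less than full length, and \citet{ba} quote their result. From these works we keep the idea of conditioning on the rest of the batch and comparing with pure noise. The resulting product of likelihood ratios has the form of the attack score of \citet{hayes}. Our padding is the standard lift of a ball to a sphere in one more dimension, familiar from inner-product search \citep{neyshabur}.

\section{Method}

We recall the setting, state the reconstruction bound together with the ratio that proves it, and then record its block form. Throughout, $\log$ is to base $2$, and $\phi_s$ is the density of $\mathcal N(0,s^2I)$ in the dimension of its argument.

\subsection{Setting and adversary}\label{sec:setting}

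A possibly randomised algorithm maps a dataset $X=(x_1,\dots,x_n)$ to a released trajectory $\theta=(\theta_0,\dots,\theta_T)$. We fix an index $i$, write $x=x_i$ for the target, and write $X^{-i}$ for the remaining records.

\begin{assumption}[Finite alphabet]\label{asm:finite}
The law of $x$ has finite support $\mathcal Q\subset\R^d$.
\end{assumption}

\begin{assumption}[Independent target]\label{asm:indep}
The target $x$ is independent of $X^{-i}$.
\end{assumption}

Both hold for the i.i.d.\ finite-precision records of \citet{ba}.

\paragraph{Threat model.}
The adversary knows the algorithm and the data distribution, and observes $O:=(\theta,X^{-i})$. It outputs $\hat z=g(O)\in\R^m$, where $g$ is measurable and may use internal randomness that is independent of $x$ given $O$. We denote the prior and posterior of the target by
\[
  p(v):=\Pr(x=v),\qquad p_O(v):=\Pr(x=v\mid O),\qquad v\in\mathcal Q .
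\]
By the condition on $g$, the law of $x$ given $(O,\hat z)$ is also $p_O$.

\begin{definition}[Per-sample leakage]
The leakage is $\gamma:=I(x;\theta\mid X^{-i})=H(x\mid X^{-i})-H(x\mid O)$.
\end{definition}

Since the law of $x$ given $X^{-i}$ is $p$, this definition reads
\begin{equation}\label{eq:gamma}
  \gamma=\E\log\frac{p_O(x)}{p(x)} .
\end{equation}
Both $\log p(x)$ and $\log p_O(x)$ are integrable, because $\mathcal Q$ is finite and $t\log t$ is bounded on $[0,1]$.

\subsection{From a likelihood ratio to distortion}

\begin{definition}[Representation and dither]
A map $\Psi:\R^d\to\R^m$ is \emph{admissible} if it is deterministic, or is drawn independently of the data, the training and the attack. For $s>0$, put
\[
  z:=\Psi(x),\qquad \tilde z:=z+W,\qquad W\sim\mathcal N(0,s^2I_m),
\]
with $W$ independent of all the variables above.
\end{definition}

As in \citet{ba}, statements about a random $\Psi$ are conditional on its draw, so we treat $\Psi$ as fixed. The density and differential entropy of $\tilde z$ are
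\begin{equation}\label{eq:f}
  f(y)=\sum_{v\in\mathcal Q}p(v)\,\phi_s\bigl(y-\Psi(v)\bigr),
  \qquad h(\tilde z)=-\E\log f(\tilde z).
\end{equation}

\paragraph{The normalised error.}
Let $D:=\E\|z-\hat z\|^2$ and $\Sigma_\Psi:=\Cov(z)$. The best constant guess has error $\tr\Sigma_\Psi$. When this is positive, the reconstruction ratio is $\rho_\Psi(g):=(D/\tr\Sigma_\Psi)^{1/2}$.

\begin{theorem}[Reconstruction bound; Theorem~3.6 of \citealp{ba}]\label{thm:main}
Under Assumptions~\ref{asm:finite}--\ref{asm:indep}, for every admissible $\Psi$, every $s>0$ and every possibly randomised attack $g$,
\begin{equation}\label{eq:main}
  \E\|z-\hat z\|^2\;\ge\;\Bigl(\frac{m}{2\pi e}\,2^{2(h(\tilde z)-\gamma)/m}-ms^2\Bigr)_+ .
\end{equation}
When $\tr\Sigma_\Psi>0$, this is the same as
\begin{equation}\label{eq:ratio}
  \rho_\Psi(g)^2\;\ge\;\Bigl(\frac{m}{2\pi e\,\tr\Sigma_\Psi}\,2^{2(h(\tilde z)-\gamma)/m}-\frac{ms^2}{\tr\Sigma_\Psi}\Bigr)_+ .
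\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
With $\tau^2:=s^2+D/m$, the random variable
\[
  R:=\frac{p(x)}{p_O(x)}\cdot\frac{\phi_\tau(\tilde z-\hat z)}{f(\tilde z)}
\]
satisfies $\E R\le1$ and $\E\log R=h(\tilde z)-\gamma-\frac m2\log(2\pi e\tau^2)$. The theorem is the inequality $\E\log R\le0$. Appendix~\ref{app:main} computes the two expectations.
\end{proof}

\paragraph{Where the ratio comes from.}
Given $(O,\hat z)$, the true pair $(x,\tilde z)$ has density $p_O(v)\,\phi_s(y-\Psi(v))$. The adversary can imitate this pair by drawing $y$ from $\mathcal N(\hat z,\tau^2I_m)$ and then drawing $v$ by Bayes' rule, as if $y$ were the dithered representation. The imitation has density
\[
  \phi_\tau(y-\hat z)\cdot\frac{p(v)\,\phi_s(y-\Psi(v))}{f(y)} .
\]
Dividing it by the true density cancels $\phi_s$ and leaves $R$. The slack $-\E\log R$ in the theorem is thus a single conditional relative entropy, that of the true pair with respect to its imitation.

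\subsection{Orthogonal blocks}

\citet{ba} evaluate the bound on low-dimensional blocks. Let $k$ divide $m$, let $N:=m/k$, and split the rows of an orthogonal $U\in\R^{m\times m}$ into matrices $U_1,\dots,U_N\in\R^{k\times m}$. Put $\Pi_b:=\sqrt N\,U_b$. Let $h_b$ be the entropy of $\Pi_bz$ plus independent $\mathcal N(0,s^2I_k)$ dither, and let $\bar h_U(k):=N^{-1}\sum_b h_b$. We include their deduction for completeness.

\begin{corollary}[Block form; Corollary~3.7 of \citealp{ba}]\label{cor:block}
In the setting of Theorem~\ref{thm:main}, with $\tr\Sigma_\Psi>0$,
\[
  \rho_\Psi(g)^2\;\ge\;\frac{1}{\tr\Sigma_\Psi}\Bigl(\frac{k}{2\pi e}\,2^{2(\bar h_U(k)-\gamma)/k}-ks^2\Bigr)_+ ,
\]
and the right-hand side may be maximised over any grid of pairs $(k,s)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}, for the representation $\Pi_b\Psi$ and the attack $\Pi_b\hat z$, gives
\[
  \E\|\Pi_b(z-\hat z)\|^2+ks^2\;\ge\;\frac{k}{2\pi e}\,2^{2(h_b-\gamma)/k}.
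\]
Average over $b$. The left side becomes $D+ks^2$ because $U$ is orthogonal. The average on the right is at least the geometric mean, which has $\bar h_U(k)$ in place of $h_b$. Finally, $D$ is non-negative and does not depend on $(k,s)$.
\end{proof}

\section{The DP-SGD accountant}

It remains to bound $\gamma$ for DP-SGD. At step $t$, each index joins the batch $B_t$ with probability $q_t$, and
\begin{equation}\label{eq:sgd}
  \theta_t=\theta_{t-1}-\frac{\eta_t}{q_tn}\Bigl(\sum_{j\in B_t}\bar g_t(x_j)+\sigma_tC\,\xi_t\Bigr),
  \qquad \xi_t\sim\mathcal N(0,I_r).
\end{equation}
Here $r$ is the number of parameters, $\eta_t$ is the learning rate, $\sigma_t>0$ is the noise multiplier, and $\bar g_t(x_j)$ is the gradient for record $x_j$ at $\theta_{t-1}$, clipped to norm at most $C$. The dataset, the initialisation $\theta_0$, the inclusion indicators and the noise vectors are mutually independent.

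\begin{theorem}[Leakage bound; Theorem~4.1 of \citealp{ba}]\label{thm:acc}
Let $Q_t:=\mathcal N(0,\sigma_t^2)$ and $P_t:=(1-q_t)\,\mathcal N(0,\sigma_t^2)+q_t\,\mathcal N(1,\sigma_t^2)$, and let $K_t:=\KL(P_t\,\|\,Q_t)$ in nats. Under Assumptions~\ref{asm:finite}--\ref{asm:indep}, the trajectory \eqref{eq:sgd} satisfies
\[
  \gamma\;\le\;\frac1{\ln2}\sum_{t=1}^TK_t .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Append one coordinate to $\bar g_t(x)/C$ to make it a unit vector. Let $L$ be the likelihood ratio of the target's padded noisy contributions against pure noise. The padding makes $\E\ln L$ exactly $\sum_tK_t$, whatever the gradients are. The variable $R':=p_O(x)/(p(x)L)$ has mean one, and the theorem is the inequality $\E\log R'\le0$. Appendix~\ref{app:acc} gives the full argument.
\end{proof}

\section{Conclusion}

The reconstruction bound of \citet{ba} follows from one application of Jensen's inequality, and their DP-SGD accountant from a second. Neither needs the chain rule for mutual information, data processing or rate--distortion theory.\newline
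\textbf{Limitations.} The bounds are unchanged, so they remain averages over the source and still charge each block the whole of $\gamma$. We do not reprove the finite-sample confidence bound on $\bar h_U(k)$ (their Proposition~5.1). It is a separate statistical result, which is substituted into Corollary~\ref{cor:block} and plays no part in the proofs here.\newline
\textbf{Future work.} The bound $\E R\le1$ holds with any probability density chosen from $(O,\hat z)$ in place of $\phi_\tau(\cdot-\hat z)$. Densities adapted to other distortion measures may give similarly short proofs for those measures.

\subsection*{AI use statement}
The proofs and text of this paper were produced by an AI system.

\appendix

\section{Extended related work}\label{app:related}

The proof in \citet{ba} can already be shortened with textbook tools, so Table~\ref{tab:routes} also compares ours with the two shortest routes we know from earlier work. Write $V:=(O,\hat z)$. The first route \citep[cf.][Ch.~8]{cover} obtains $\gamma=I(x;V)$ from the chain rule and continues
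\[
  h(\tilde z)-\gamma\;\le\;h(\tilde z)-I(\tilde z;V)\;=\;h(\tilde z-\hat z\mid V)\;\le\;h(\tilde z-\hat z)\;\le\;\tfrac m2\log(2\pi e\tau^2).
\]
The three inequalities are data processing, the fact that conditioning reduces entropy, and the Gaussian maximum-entropy theorem. Each rests on its own application of Jensen's inequality. The second route merges the last two by a variational bound \citep{csiszar,barber}, but keeps the chain rule and data processing. The proof in Appendix~\ref{app:main} is the calculation behind that variational bound with one extra factor, $p(x)/p_O(x)$, and this factor makes the other steps unnecessary.

\begin{table}[h]
\centering\small
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\caption{Ingredients of four proofs of Theorem~\ref{thm:main}. All four also use the finiteness of $h(\tilde z)$ and the identity $\E\|\tilde z-\hat z\|^2=D+ms^2$.}
\label{tab:routes}
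\begin{tabularx}{\textwidth}{@{}lYY@{}}
\toprule
Route & Results invoked & Intermediate information quantities\\
\midrule
\citet{ba} & chain rule; data processing (twice); Shannon lower bound & $I(x;O)$, $I(x;\hat z)$, $I(\tilde z;\hat z)$, distortion--rate function\\
\addlinespace
Entropy chain & chain rule; data processing; conditioning; maximum entropy & $I(x;V)$, $I(\tilde z;V)$, $h(\tilde z-\hat z\mid V)$, $h(\tilde z-\hat z)$\\
\addlinespace
Variational & chain rule; data processing; variational bound & $I(x;V)$, $I(\tilde z;V)$\\
\midrule
This paper & Jensen's inequality (once) & none\\
\bottomrule
\end{tabularx}
\end{table}

\section{Proof of the reconstruction bound}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $D<\infty$. Put $\tau^2:=s^2+D/m$ and
\[
  R:=\frac{p(x)}{p_O(x)}\cdot\frac{\phi_\tau(\tilde z-\hat z)}{f(\tilde z)} .
\]

\medskip\noindent\textbf{Step 1: The mean of $R$.}
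Given $(O,\hat z)$, the target has law $p_O$ and the dither is independent of it, so $(x,\tilde z)$ has density $p_O(v)\,\phi_s(y-\Psi(v))$. The factor $p_O(v)$ cancels, and by \eqref{eq:f},
\[
  \E[R\mid O,\hat z]
  =\int\frac{\sum_{v:\,p_O(v)>0}\,p(v)\,\phi_s(y-\Psi(v))}{f(y)}\;\phi_\tau(y-\hat z)\,dy
  \;\le\;\int\phi_\tau(y-\hat z)\,dy=1 .
\]

\medskip\noindent\textbf{Step 2: The mean of $\log R$.}
Since $W$ is centred and independent of $z-\hat z$, we have $\E\|\tilde z-\hat z\|^2=D+ms^2=m\tau^2$, and hence $\E\log\phi_\tau(\tilde z-\hat z)=-\frac m2\log(2\pi e\tau^2)$. The term $\log f(\tilde z)$ is integrable because $p(x)\phi_s(W)\le f(\tilde z)\le\phi_s(0)$. So \eqref{eq:gamma}, \eqref{eq:f} and Jensen's inequality give
\[
  h(\tilde z)-\gamma-\tfrac m2\log(2\pi e\tau^2)\;=\;\E\log R\;\le\;\log\E R\;\le\;0 .
\]
That is, $D+ms^2=m\tau^2\ge\frac{m}{2\pi e}\,2^{2(h(\tilde z)-\gamma)/m}$. Together with $D\ge0$ this is \eqref{eq:main}, and division by $\tr\Sigma_\Psi$ gives \eqref{eq:ratio}.
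\end{proof}

\section{Proof for the DP-SGD accountant}\label{app:acc}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Let $S:=(X^{-i},\theta_0,B_1\setminus\{i\},\dots,B_T\setminus\{i\})$, which is independent of $x$, and let $a_t:=\mathbf 1[i\in B_t]$.

\medskip\noindent\textbf{Step 1: Padding.}
Extend $\xi_t$ by a fresh standard normal coordinate to $\xi_t^+\in\R^{r+1}$, and set
\[
  G_t:=\Bigl(\bar g_t(x)/C,\ \sqrt{1-\|\bar g_t(x)\|^2/C^2}\Bigr),
  \qquad Y_t:=a_tG_t+\sigma_t\xi_t^+ .
\]
Then $\|G_t\|=1$. The bracket in \eqref{eq:sgd} is $\sum_{j\in B_t\setminus\{i\}}\bar g_t(x_j)$ plus the first $r$ coordinates of $CY_t$. By induction, $\theta_0,\dots,\theta_t$ are functions of $(S,Y_{1:t})$. Hence $O$ is a function of $(S,Y_{1:T})$, and $G_t$ is a function of $(x,S,Y_{1:t-1})$.

\medskip\noindent\textbf{Step 2: The likelihood ratio.}
Let
\[
  \lambda_t(u):=\frac{dP_t}{dQ_t}(u)=1-q_t+q_t\,e^{(2u-1)/(2\sigma_t^2)},
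  \qquad L:=\prod_{t=1}^T\lambda_t\bigl(\langle Y_t,G_t\rangle\bigr).
\]
Condition on $(x,S,Y_{1:t-1})$. This fixes the unit vector $G_t$ and leaves the law of $(a_t,\xi_t^+)$ unchanged. The conditional density of $Y_t$ is therefore
\[
  (1-q_t)\,\phi_{\sigma_t}(y)+q_t\,\phi_{\sigma_t}(y-G_t)=\lambda_t\bigl(\langle y,G_t\rangle\bigr)\,\phi_{\sigma_t}(y).
\]
Multiplying over $t$, the density of $Y_{1:T}$ given $(x,S)$ is $L\prod_t\phi_{\sigma_t}(y_t)$, with $L$ read as a function of $(x,S,y_{1:T})$. The same conditioning shows that $\langle Y_t,G_t\rangle=a_t+\sigma_t\langle\xi_t^+,G_t\rangle$ has law $P_t$. Thus $\E\ln L=\sum_tK_t$, each term being integrable since $|\ln\lambda_t(u)|\le|2u-1|/(2\sigma_t^2)$.

\medskip\noindent\textbf{Step 3: Jensen's inequality.}
Put $R':=p_O(x)/(p(x)L)$. Given $S$, the pair $(x,Y_{1:T})$ has density $p(v)\,L\prod_t\phi_{\sigma_t}(y_t)$. The factor $p(v)L$ cancels, leaving
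\[
  \E[R'\mid S]=\int\sum_{v\in\mathcal Q}p_{O(S,y_{1:T})}(v)\,\prod_{t=1}^T\phi_{\sigma_t}(y_t)\,dy_{1:T}=1 .
\]
By \eqref{eq:gamma} and Step~2,
\[
  \gamma-\frac1{\ln2}\sum_{t=1}^TK_t\;=\;\E\log R'\;\le\;\log\E R'\;=\;0 .\qedhere
\]
\end{proof}

\end{document}
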